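# Fitting Every Feature: Condition-Free Parallel Training of Maximum Entropy Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iterative scaling (IS) and coordinate descent (CD) train maximum entropy (Maxent) models by solving one-variable sub-problems. Their known iteration bounds grow polynomially with quantities such as the regularization parameter, the size of the weights, or the inverse frequency of the rarest feature. We show that no such dependence is needed for the defining task of Maxent, which is to match feature expectations. We give a parallel-update method whose model matches every feature to relative error $\epsilon$ after $O(\epsilon^{-1}\,\mathrm{polylog})$ passes over the data, with or without regularization. All parameters of the data appear only inside logarithms. In contrast, GIS, IIS, SCGIS and CD can need a number of passes linear in the sample size, even for constant $\epsilon$. We also prove that $\Omega(1/\epsilon)$ passes are necessary for a class of parallel methods that contains GIS, IIS, LBFGS and the new method.

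**Keywords:** maximum entropy, iterative scaling, coordinate descent, logistic regression, iteration complexity

## 1. Introduction

A maximum entropy (Maxent) model assigns to a label $y$ in a context $x$ the probability

$$P_w(y|x)\equiv \frac{e^{\sum_t w_tf_t(x,y)}}{T_w(x)},\qquad T_w(x)\equiv\sum_y e^{\sum_t w_tf_t(x,y)},$$

where $f_1,\dots,f_n$ are features. Let $\tilde P$ be the empirical distribution of $N$ samples, and let $\tilde P(f_t)$ be the empirical mean of $f_t$. The weights are trained by minimizing

$$L(w)\equiv\sum_x\tilde P(x)\log T_w(x)-\sum_t w_t\tilde P(f_t)+\frac1{2\sigma^2}\sum_t w_t^2. \tag{1}$$

We allow $\sigma=\infty$, which means no regularization. With $P_w(f_t)\equiv\sum_{x,y}\tilde P(x)P_w(y|x)f_t(x,y)$, the gradient is

$$\nabla_tL(w)=P_w(f_t)-\tilde P(f_t)+w_t/\sigma^2 .$$

Training therefore means finding a model that reproduces the mean of each feature, up to the correction from the regularizer.

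The classical training methods are generalized iterative scaling (GIS; Darroch and Ratcliff, 1972), improved iterative scaling (IIS; Della Pietra et al., 1997) and sequential conditional GIS (SCGIS; Goodman, 2002). The last two were designed to avoid the short steps of GIS, which are inversely proportional to $f^\#\equiv\max_{x,y}\sum_tf_t(x,y)$. Huang et al. (2010) place these methods and coordinate descent (CD) in one framework and prove that all converge linearly. Their rate depends on the data and degenerates as $\sigma\to\infty$. They observe that parallel updates are more convenient to implement, while sequential updates are often faster. Their experiments and those of Malouf (2002) also show that the ranking of methods changes with the setting.

This leaves a basic question. How many passes over the data are needed to fit all features of an arbitrary Maxent model? The question is most difficult for data like natural language, where many features are active together, some are very rare, and regularization is weak.

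We prove that $1/\epsilon$ passes, up to logarithmic factors, always suffice for relative error $\epsilon$ in every feature. The method uses only parallel updates and one-variable sub-problems. For constant $\epsilon$, its worst-case number of passes is exponentially smaller than that of each method above. For a broad class of parallel methods, it is optimal up to logarithmic factors.

Section 2 states the main result and reduces training to a logarithmic number of saddle-point problems. Section 3 solves these problems. Section 4 gives the lower bounds, and Section 5 discusses consequences and limitations. All proofs are collected in Section 6.

**Notation.** There are $X$ contexts, each with $\tilde P(x)>0$, and $Y$ labels. The number of nonzero feature values is #nz. As is usual for IS methods, we assume $f_t(x,y)\ge0$; Section 5 treats signed features. Features that are identically zero are discarded. Inequalities and scalar functions act on vectors componentwise, and $\mathbf 1$ is the vector of ones.

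## 2. A Framework for Fitting Every Feature

### 2.1 The Main Result

Fix scales $b_t>0$ with $b_t\ge\tilde P(f_t)$. The standard choice is $b_t=\tilde P(f_t)$. A feature with zero empirical mean may be given any positive scale, such as $1/N$. We call $w$ *$\epsilon$-fitted* if

$$|\nabla_tL(w)|\le\epsilon\left(b_t+|w_t|/\sigma^2\right)\quad\text{for every }t. \tag{2}$$

With the standard scales and $\sigma=\infty$, this says

$$(1-\epsilon)\tilde P(f_t)\le P_w(f_t)\le(1+\epsilon)\tilde P(f_t)\quad\text{for every }t.$$

A feature seen once is thus fitted as accurately as one seen a million times. For finite $\sigma$, condition (2) makes $w$ an exact minimizer of (1) after each $\tilde P(f_t)$, and the coefficient of each $w_t^2$, is multiplied by a factor in $[1-\epsilon,1+\epsilon]$.

We measure cost in iterations. One *iteration* consists of:

- a constant number of products with the feature matrix or its transpose, and
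- $O(n+XY)$ scalar operations and one-variable convex minimizations.

Each one-variable problem is specified by a constant number of stored values and needs no access to the data. Following Theorem 3 of Huang et al. (2010), we assume that these problems are solved exactly. An iteration is then comparable to one iteration of regularized GIS.

**Theorem 1** *Let $0<\epsilon\le1$ and $\sigma\in(0,\infty]$. Let $U$ be an upper bound on $20/\epsilon$, $n+X$, $XY$, $N$, $1/\sigma^2$, and all $f_t(x,y)$, $b_t$ and $1/b_t$. A deterministic parallel-update method finds an $\epsilon$-fitted $w$ in*

$$O\!\left(\epsilon^{-1}\log^{11}U\right)$$

*iterations. The same $w$ satisfies*

$$L(w)\le L(u)+\epsilon\Big(1+L(u)+\sum_tb_t|u_t|\Big)\quad\text{for all }u\in R^n. \tag{3}$$

See Section 6.6 for the proof. The hidden constant is absolute, and (1) need not attain its minimum. With the standard scales, the sum in (3) is the average of $\sum_t|u_t|f_t(x,y)$ over the training samples. Large weights on rare features therefore contribute little to it.

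### 2.2 An Unnormalized Problem

If each normalizer $T_w(x)$ is represented by one more weight, then (1) becomes a special case of

$$\Phi(w)\equiv\sum_{i=1}^mp_i(w)-g^Tw+\frac12\sum_{t=1}^n\tau_tw_t^2,\qquad p_i(w)\equiv e^{c_i+(F^Tw)_i}. \tag{4}$$

Here $F$ is a non-negative $n\times m$ matrix with no zero row, $\tau\ge0$, and we are given scales $b_t>0$ with $|g_t|\le b_t$. Put

$$\mu_t(w)\equiv b_t+\tau_t|w_t|.$$

**Theorem 2** *Let $0<\epsilon\le1/2$. Let $U\ge3$ be an upper bound on $1/\epsilon$, $n$, $m$, $\Phi(0)-\inf\Phi$, and all $F_{ti}$, $b_t$, $1/b_t$, $\tau_t$ and $|c_i|$. Assume that each column of $F$ has an entry of at least $1/U$. Then Algorithms 1–3 below use $O(\epsilon^{-1}\log^{11}U)$ iterations and return $w$ such that*

$$|\nabla_t\Phi(w)|\le6\epsilon\mu_t(w)\ \ \forall t,\qquad \Phi(w)\le\Phi(v)+\epsilon+2\epsilon\sum_t\Big(b_t|v_t|+\frac{\tau_tv_t^2}2\Big)\ \ \forall v. \tag{5}$$

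For (4), an iteration has $O(n+m)$ scalar operations and one-variable problems besides the matrix products. Section 6.5 contains the proof. The assumptions of Theorem 2 remain in force until the end of Section 3.

### 2.3 Halving the Distance to a Critical Point

A minimizer of $\Phi$ may be extremely far away, or may not exist. We instead approach a target that is allowed to move. Each stage halves our distance to the target and slightly weakens the optimality condition that the target satisfies.

Distances are measured by the metric

$$d(u,v)\equiv\sum_t\left|\int_{v_t}^{u_t}(b_t+\tau_t|s|)\,ds\right|. \tag{6}$$

Let $\Psi(v)\equiv\Phi(v)+\epsilon d(v,0)$. We call $u$ *$s$-critical* if

$$\Psi(u)\le\Psi(v)+s\,d(v,u)\quad\text{for all }v.$$

Set

$$J\equiv\lceil6\log_2U\rceil,\qquad \eta\equiv\epsilon/(6J).$$

Stage $j$ has a center $w$, a radius $R=2^{-j}U^2$ and a level $s=3j\eta$. For $v\in R^n$ and $p\ge0$, it considers

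$$\begin{aligned}
r(v)&\equiv-g^Tv+\tfrac12\sum_t\tau_tv_t^2+\epsilon d(v,0)+(s+2\eta)d(v,w),\\
\psi(p)&\equiv\sum_ip_i(\log p_i-1-c_i),\\
\mathcal L(v,p)&\equiv r(v)+v^TFp-\psi(p).
\end{aligned}\tag{7}$$

Both $r$ and $\psi$ are separable and convex; for $r$, see Lemma 8(b). For fixed $v$, the maximizer of $\mathcal L(v,\cdot)$ is $p(v)$.

A pair $(v,p)$ is *admissible* if

$$d(v,w)\le6JR,\qquad 0\le p\le6U^5\mathbf 1,\qquad Fp\le2\mu(v). \tag{8}$$

The task of the stage is to find $\bar w$ and $\bar p\ge0$ such that

$$\mathcal L(\bar w,p)-\mathcal L(v,\bar p)\le\eta R/2\quad\text{for all admissible }(v,p). \tag{9}$$

> **Algorithm 1** The outer procedure
>
> - Set $w^0=0$.
> - For $j=0,\dots,J-1$:
>   1. With $w=w^j$, $R=2^{-j}U^2$ and $s=3j\eta$, use Algorithm 2 to find $(\bar w,\bar p)$ satisfying (9).
>   2. Set $w^{j+1}=\bar w$.
> - Return $w^J$.

**Theorem 3** *For $j=0,\dots,J$, there is a $3j\eta$-critical point $u^j$ with $d(u^j,w^j)\le2^{-j}U^2$.*

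We prove this in Section 6.1. The accuracy in (9) and the radius in (8) are both proportional to $R$. Consequently, late stages are no harder than early ones, although $R$ decreases geometrically. At the end, $w^J$ is so close to a critical point that the two define almost the same model.

### 2.4 Related Work

Later analyses of scaling and first-order methods for Maxent include She and Tang (2019), Langlois et al. (2024) and Peyré (2026). Their bounds involve the size of a solution or the strength of regularization. Straszak and Vishnoi (2019) bound the size of near-optimal weights under a condition on the feature polytope.

For the special case of matrix scaling, Altschuler et al. (2017) bound the total marginal error of Sinkhorn's method. Allen-Zhu et al. (2017) and Cohen et al. (2017) obtain high accuracy by using the Laplacian structure of the Hessian, which general features lack. Deriving (2) from a bound on the total error costs a power of $1/\min_tb_t$. We know of no earlier bound like Theorem 1 for general features, even for constant $\epsilon$.

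Bounds that are only logarithmic in the data are known for packing and covering linear programs (Luby and Nisan, 1993; Young, 2001; Allen-Zhu and Orecchia, 2019). Diakonikolas and Kornowski (2026) determine the deterministic matrix-vector complexity of these programs up to a logarithmic factor. Such solvers can produce a vector $p$ that nearly satisfies linear constraints. For Maxent this is not the difficulty, since $\tilde P$ already satisfies them. We need $p$ to be the distribution *defined by the returned weights*. Relative errors of $\epsilon$ in the terms of a score can change $p_i(w)$ by a factor $\exp(\epsilon\sum_t|w_t|F_{ti})$, which may be enormous. Theorem 3 overcomes this obstacle.

Several of our tools come from earlier work:

- Critical points are those of Ekeland's (1974) variational principle.
- Adding regularizers with moving centers to make a gradient small is an idea of Allen-Zhu (2018), who uses quadratic regularizers.
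- The term $\epsilon d(v,0)$, and the form of (3), follow the analysis of L1-regularized Maxent by Dudík et al. (2004).
- Algorithm 2 combines extrapolation (Nesterov, 2007; Chambolle and Pock, 2011) with an area-convex regularizer (Sherman, 2017) close to that of Boob et al. (2019). Their bound is proportional to the width of the matrix. We add a penalty that removes this factor.
- Algorithm 3 alternates descent steps with correcting steps, as Fazel et al. (2022) do for Lewis weights.

## 3. A New Parallel-Update Method

We now solve one stage of Algorithm 1.

### 3.1 Rescaling a Stage

Put $\bar R\equiv42JR$ and $\rho\equiv U^{-3}$, and define

$$z_t\equiv\frac{\mu_t(w)(v_t-w_t)}{\bar R},\quad q\equiv p+\rho\mathbf 1,\quad G_{ti}\equiv\frac{F_{ti}}{\mu_t(w)},\quad\theta_t\equiv1+\frac{\tau_t\bar R}{\mu_t(w)^2}.$$

In these variables,

$$\mathcal L(v,p)/\bar R=S(z,q)\equiv\phi(z)+z^TGq-\chi(q), \tag{10}$$

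where

$$\phi(z)\equiv r(v)/\bar R-\rho z^TG\mathbf 1,\qquad \chi(q)\equiv\big(\psi(p)-w^TFp\big)/\bar R$$

are separable and convex. Section 6.2 shows that every admissible pair satisfies

$$\sum_t|z_t|\le1,\quad\sum_t\theta_tz_t^2\le1,\quad q\in\Omega\equiv[\rho,U^7]^m,\quad(Gq)_t\le3+2\theta_t|z_t|\ \ \forall t. \tag{11}$$

### 3.2 Alternating Updates

Let $\kappa\equiv11\log U$ and $\alpha\equiv3000\kappa$. On $[\rho,U^7]$, define

$$\ell(s)\equiv s\left(1+\frac{\log(s/\rho)}\kappa\right).$$

This function is nearly linear but has useful curvature:

$$s\le\ell(s)\le2s,\qquad1\le\ell'(s)\le2,\qquad\ell''(s)=\frac1{\kappa s}. \tag{12}$$

Thus $e(q)\equiv G\ell(q)$ is within a factor of two of the scaled feature expectations $Gq$. We penalize large expectations by

$$\mathcal B(q)\equiv\sum_t\frac{B(e_t(q))}{\theta_t},\qquad B(s)\equiv\int_0^s\lambda,\qquad\lambda(s)\equiv s\min\{1,(s/20)^{\kappa-1}\}.$$

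For the weights, put $a_t(z)\equiv|z_t|+1/(n\theta_t)$ and $h(z)\equiv\sum_th_t(z_t)$, where

$$h_t(0)=h_t'(0)=0,\qquad h_t''(z_t)=\theta_t+1/a_t(z).$$

The method alternately minimizes the convex functions

$$A_k(z)\equiv k\phi(z)+z^TG\Big(q^{k-1}+\sum_{j=1}^{k-1}q^j\Big)+a(z)^Te(q^{k-1})+\alpha h(z), \tag{13}$$

$$C_k(q)\equiv k\chi(q)-\Big(\sum_{j=1}^kz^j\Big)^TGq+a(z^k)^Te(q)+\mathcal B(q). \tag{14}$$

> **Algorithm 2** Solving one stage
>
> - Set $z^0=0$, $q^0=\rho\mathbf 1$ and $K=\lceil8000\kappa^2\bar R/(\eta R)\rceil$.
> - For $k=1,\dots,K$:
>   1. Set $z^k=\arg\min_zA_k(z)$ by solving $n$ one-variable problems in parallel.
>   2. Use Algorithm 3 to find $q^k\in\Omega$ with $C_k(q^k)\le\min_\Omega C_k+1/(K+1)$.
> - Let $\bar z=\frac1K\sum_{k=1}^Kz^k$ and $\bar q=\frac1K\sum_{k=1}^Kq^k$. Return the corresponding unscaled pair $(\bar w,\bar p)$.

**Theorem 4** *For every $(z,q)$ satisfying (11),*

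$$S(\bar z,q)-S(z,\bar q)\le4000\kappa^2/K.$$

*Hence the output of Algorithm 2 satisfies (9).*

See Section 6.3 for the proof. When $e_t$ is small, the term $a^Te$ controls the interaction between the two updates at feature $t$. When $e_t$ is large, the penalty $\mathcal B$ does so. No bound on the sum of the features is used.

### 3.3 Reducing the Second Update to One-variable Sub-problems

Only $\mathcal B$ couples the variables of $C_k$, so we can write

$$C_k(q)=\sum_i\omega_i(q_i)+\mathcal B(q)$$

with convex $\omega_i$. Replacing $B$ by its tangents at the current point $q$ gives the one-variable functions

$$\bar C_i(s)\equiv\omega_i(s)+\gamma_i\ell(s),\qquad\gamma_i\equiv\sum_tG_{ti}\frac{\lambda(e_t(q))}{\theta_t}>0. \tag{15}$$

Unlike the approximate functions of IS, these give a lower bound on the change of the objective. They are accurate only for small relative changes of $q$. Variables that are far too small are therefore increased first.

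> **Algorithm 3** Minimizing $C_k$
>
> - Set $q=q^{k-1}$ and $\nu=1/(32\kappa^2)$.
> - Repeat:
>   1. For all $i$ in parallel, let $\hat q_i$ minimize $\bar C_i$ on $[\rho,U^7]$.
>   2. If $\sum_i(\bar C_i(q_i)-\bar C_i(\hat q_i))\le1/(K+1)$, return $q$.
>   3. Let $I=\{i:\hat q_i>2q_i\}$.
>      - If $I\ne\emptyset$, set $q_i\leftarrow(1+\nu)q_i$ for $i\in I$ (a *growth step*).
>      - Otherwise, set $q\leftarrow q+\nu(\hat q-q)$ (a *full step*).

**Theorem 5** *Each call of Algorithm 3 stops after $O(\log^6U)$ iterations and returns a point with the accuracy required by Algorithm 2.*

Section 6.4 gives the proof. It relies on $G\ge0$: increasing some variables cannot increase any $\hat q_i$.

## 4. Comparison with Existing Methods

Both results in this section use logistic regression with 0/1 features, $\sigma=\infty$ and $b_t=\tilde P(f_t)$. Every context is observed with both labels, so (1) has a minimizer.

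### 4.1 Iterative Scaling and Coordinate Descent

By *Newton CD* we mean Algorithm 3 of Huang et al. (2010), which takes one Newton step with backtracking for each coordinate. An iteration of an IS or CD method updates every weight once. Sequential methods may use a different order in each iteration.

**Theorem 6** *For infinitely many $N$, there is a data set with $N$ samples and $\#\mathrm{nz}\le N$ on which GIS, IIS, SCGIS, exact CD and Newton CD, started at $w=0$, each need at least $N/32-3$ iterations to reach a $1/36$-fitted point.*

The proof is given in Section 6.7. On these data, the method of Theorem 1 needs $O(\log^{11}N)$ iterations. The theorem includes exact CD, whose approximate function is the tightest possible.

### 4.2 A Lower Bound for Parallel Methods

Consider a deterministic method that keeps a state at each feature, a state at each context, and a global state. Initially, the state of feature $t$ is determined by $\tilde P(f_t)$, and that of context $x$ by $\tilde P(x,\cdot)$. A *round* has two steps.

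1. Each context computes a new state from its old state, the global state, and the multiset of triples $(y,f_t(x,y),\text{state of }t)$ over its nonzero feature values.
2. Each feature does the same, using the triples $(y,f_t(x,y),\text{state of }x)$ over its nonzero values.

The global state may be changed arbitrarily at any time. The output $w_t$ is computed from the state of $t$ and the global state. We call the method *symmetric* if all features use the same rules and all contexts use the same rules.

GIS and IIS are symmetric when started at zero. So are gradient descent, nonlinear conjugate gradient, LBFGS and truncated Newton methods, also with diagonal preconditioning by feature counts. For these methods, a gradient or a Hessian-vector product takes a constant number of rounds. Our method is symmetric as well, with a constant number of rounds per iteration.

**Theorem 7** *For every $0<\epsilon\le1/128$, there is a data set with $N$ and $\#\mathrm{nz}$ of order $1/\epsilon$ on which every symmetric method needs at least $1/(64\epsilon)-2$ rounds to output an $\epsilon$-fitted point.*

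Section 6.8 proves this by adapting the chain argument used for first-order lower bounds (Nesterov, 2004).

## 5. Discussion and Conclusions

Theorem 1 also applies to signed features. Replacing $f_t(x,y)$ by $f_t(x,y)-\min_{y'}f_t(x,y')$ changes neither $P_w$ nor $L$, and the scales $b_t$ then refer to the shifted features. With two labels, the shift does not increase #nz. The theorem therefore covers binary logistic regression with arbitrary real data, where $b_t$ may be taken as the mean absolute value of the $t$-th attribute.

Theorem 2 includes entropic optimal transport with any number of marginals. Suppose the $m$ costs lie in $[0,1]$ and the temperature is $\gamma$, so that $c_i\in[-1/\gamma,0]$. Take $\tau=0$, and let $g=b$ list the marginal entries. Then $\Phi(0)\le m$, and $\Phi\ge-\psi(p)\ge-1/\gamma$ for any feasible plan $p$. We thus obtain scalings that fit every marginal entry to relative error $\epsilon$, with only polylogarithmic dependence on $1/\gamma$ and $1/\min_tb_t$.

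The results have three limitations.

1. The constants and the power of the logarithm are large. We make no claim about practical speed, and we do not analyze rounding errors.
2. Conditions (2) and (3) do not imply that $w$ is close to an optimal weight vector.
3. Theorem 7 does not cover sequential methods or methods that factorize matrices.

In conclusion, every feature of a Maxent model can be fitted to relative error $\epsilon$ in about $1/\epsilon$ parallel passes. Many active features, rare features, large weights and weak regularization together cost only logarithmic factors. Among symmetric methods, this determines the worst-case number of passes up to those factors.

## 6. Proofs and Derivations

### 6.1 Proof of Theorem 3

We first collect properties of the metric and of critical points.

**Lemma 8**

*(a) For all $u$ and $v$, we have $\sum_tb_t|u_t-v_t|\le d(u,v)$ and*

$$\sum_t\big(\mu_t(v)|u_t-v_t|+\tau_t(u_t-v_t)^2\big)\le7d(u,v).$$

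*(b) For fixed $v$, the function $u\mapsto d(u,v)+\frac12\sum_t\tau_tu_t^2$ is convex.*

*(c) If $u$ is $s$-critical with $s\le\epsilon/2$, then*

$$|\nabla\Phi(u)|\le2\epsilon\mu(u),\qquad\Phi(u)\le\Phi(v)+2\epsilon d(v,0)\ \ \forall v,$$

$$d(u,0)\le2U^2,\qquad Fp(u)\le2\mu(u),\qquad p(u)\le6U^5\mathbf 1.$$

**Proof.** (a) The first inequality is immediate. Let $\delta=|u_t-v_t|$, and let $M$ be the integral of $|s|$ over the interval between $v_t$ and $u_t$. Then $M\ge\delta^2/4$ and $M\ge|v_t|\delta-\delta^2/2$. Hence $|v_t|\delta+\delta^2\le7M$, which gives the second inequality.

(b) For $u_t\neq v_t$, the $t$-th term has derivative $\operatorname{sign}(u_t-v_t)(b_t+\tau_t|u_t|)+\tau_tu_t$. This is non-decreasing on each side of $v_t$ and jumps upward at $v_t$.

(c) Criticality gives

$$\Phi(u)-\Phi(v)\le\epsilon\big(d(v,0)-d(u,0)+d(v,u)\big)\le2\epsilon\min\{d(v,u),d(v,0)\}.$$

This proves the second claim. Letting $v\to u$ along a coordinate, from both sides, proves the first.

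Taking $v=0$ in the definition of criticality gives $(\epsilon/2)d(u,0)\le\Phi(0)-\Phi(u)\le U$, so $d(u,0)\le2U^2$. Next,

$$(Fp(u))_t=\nabla_t\Phi(u)+g_t-\tau_tu_t\le(1+2\epsilon)\mu_t(u)\le2\mu_t(u).$$

Finally, (a) gives $|u_t|\le2U^3$, so $\mu_t(u)\le3U^4$. Since $F\ge0$ and each column has an entry of at least $1/U$, we get $p_i(u)\le6U^5$. ∎

We prove Theorem 3 by induction. Since $\Phi$ is bounded below, $\Psi$ is coercive and has a minimizer $u^0$. This point is $0$-critical, and $d(u^0,0)\le U/\epsilon\le U^2$.

Consider stage $j$, and let $u=u^j$. After the stage has returned $(\bar w,\bar p)$, let $\hat u$ minimize

$$\Psi(v)+(s+2\eta)d(v,w)+\eta d(v,\bar w). \tag{16}$$

By the triangle inequality, $\hat u$ is $(s+3\eta)$-critical. Note that $s+3\eta\le3J\eta=\epsilon/2$. It remains to show $d(\hat u,\bar w)\le R/2$.

Compare the values of (16) at $\hat u$ and $u$. Using $\Psi(u)\le\Psi(\hat u)+s\,d(\hat u,u)$ and $d(u,w)\le R$, we obtain

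$$\begin{aligned}(s+2\eta)d(\hat u,w)&\le(s+2\eta)R+(s+\eta)d(\hat u,u)\\&\le(s+2\eta)R+(s+\eta)\big(R+d(\hat u,w)\big).\end{aligned}$$

Thus $d(\hat u,w)\le(2s+3\eta)R/\eta\le6JR$. Together with Lemma 8(c), this shows that $(\hat u,\hat p)$ is admissible for $\hat p=p(\hat u)$.

The function (16) is the sum of $\sum_ip_i(v)$ and $r(v)+\eta d(v,\bar w)$. The first part is differentiable, with gradient $F\hat p$ at $\hat u$. The second is convex by Lemma 8(b), because $\epsilon+s+3\eta\le1$. The optimality condition for (16) therefore shows that $\hat u$ also minimizes $\mathcal L(v,\hat p)+\eta d(v,\bar w)$. Since $\hat p$ maximizes $\mathcal L(\hat u,\cdot)$,

$$\mathcal L(\bar w,\hat p)\ge\mathcal L(\hat u,\hat p)+\eta d(\hat u,\bar w)\ge\mathcal L(\hat u,\bar p)+\eta d(\hat u,\bar w).$$

Now (9) gives $d(\hat u,\bar w)\le R/2$, and we take $u^{j+1}=\hat u$. ∎

### 6.2 Derivation of (11)

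Lemma 8(a) and $d(v,w)\le\bar R/7$ give

$$\sum_t\big(|z_t|+(\theta_t-1)z_t^2\big)\le1.$$

In particular $z_t^2\le|z_t|$, and the first two conditions follow. The third holds because $6U^5+\rho\le U^7$.

For the last condition, $\mu_t(v)/\mu_t(w)\le1+(\theta_t-1)|z_t|$, so $(Gp)_t\le2+2\theta_t|z_t|$. Also $G_{ti}\le U^2$ and $m\le U$, so $\rho(G\mathbf 1)_t\le1$.

### 6.3 Proof of Theorem 4

Let

$$H(z',z)\equiv h(z')-h(z)-\nabla h(z)^T(z'-z).$$

For $q,q'\in\Omega$, put $o=(q+q')/2$, $D=G|q-q'|$ and $E=e(o)$, and define

$$V(z;q,q')\equiv\sum_t\Big(a_t(z)+\frac{\lambda(E_t)}{\theta_t}\Big)\frac{D_t^2}{4\kappa E_t}.$$

From (12) and $|q-q'|\le2o$,

$$|G(q-q')|\le D,\qquad|e(q)-e(q')|\le2D,\qquad D\le2E. \tag{17}$$

Define $C_0$ by (14), and let $A_0(z)\equiv a(z)^Te(q^0)+\alpha h(z)$. The points $q^0$ and $z^0$ minimize these functions.

**Lemma 9** *For $0\le k\le K$, all $z$, and all $q\in\Omega$,*

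$$A_k(z)\ge A_k(z^k)+\alpha H(z,z^k),\qquad C_k(q)\ge C_k(q^k)+V(z^k;q,q^k)-\frac2{K+1}.$$

**Proof.** The first inequality holds because $z^k$ minimizes $A_k$ and $A_k-\alpha h$ is convex.

For the second, take $q'=q^k$. Since $\ell''$ is convex,

$$\ell(q_i)+\ell(q_i')-2\ell(o_i)\ge\frac{(q_i-q_i')^2}{4\kappa o_i}.$$

Multiply by $G_{ti}$ and sum over $i$. The Cauchy–Schwarz inequality and $(Go)_t\le E_t$ give

$$e_t(q)+e_t(q')-2E_t\ge\frac{D_t^2}{4\kappa E_t}.$$

By the convexity of $B$,

$$B(e_t(q))+B(e_t(q'))-2B(E_t)\ge\lambda(E_t)\big(e_t(q)+e_t(q')-2E_t\big).$$

As $\chi$ is convex, we conclude that $C_k(q)+C_k(q^k)-2C_k(o)\ge V(z^k;q,q^k)$. Finally, use $C_k(o)\ge C_k(q^k)-1/(K+1)$. ∎

**Lemma 10** *Let $q,q'\in\Omega$ and $z,z',z''\in R^n$, and put $\zeta=|z'-z|+|z''-z'|$. Then*

$$3\zeta^TD\le V(z;q,q')+\frac\alpha2\big(H(z',z)+H(z'',z')\big).$$

**Proof.** We compare the terms belonging to one feature and omit its index. Write $a=a_t(z)$. On both segments, $h_t''\ge\theta+1/(a+\zeta)$, and the squares of their lengths sum to at least $\zeta^2/2$. The term on the right is therefore at least

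$$\Big(a+\frac{\lambda(E)}\theta\Big)\frac{D^2}{4\kappa E}+\frac{\alpha\zeta^2}8\Big(\theta+\frac1{a+\zeta}\Big).$$

There are three cases. The first two use the arithmetic-geometric mean inequality and $\alpha=3000\kappa$.

- If $E\ge20$, then $\lambda(E)=E$. The term is at least $D^2/(4\kappa\theta)+\alpha\theta\zeta^2/8\ge3\zeta D$.
- If $E<20$ and $\zeta\le a$, it is at least $aD^2/(80\kappa)+\alpha\zeta^2/(16a)\ge3\zeta D$.
- If $E<20$ and $\zeta>a$, then $D\le40$ by (17). The term is at least $\alpha\zeta/16\ge120\zeta\ge3\zeta D$. ∎

We now sum over the steps of Algorithm 2. Put $q^{-1}=q^0$ and $z^{-1}=z^0$, and abbreviate

$$a^k=a(z^k),\quad e^k=e(q^k),\quad\Delta q^k=q^k-q^{k-1},\quad\Delta e^k=e^k-e^{k-1},$$

$$H_k=H(z^k,z^{k-1}),\qquad V_k=V(z^{k-1};q^k,q^{k-1}).$$

For $k\ge1$, the definitions give

$$\begin{aligned}A_k(z)-A_{k-1}(z)&=\phi(z)+z^TG(q^{k-1}+\Delta q^{k-1})+a(z)^T\Delta e^{k-1},\\ C_k(q)-C_{k-1}(q)&=\chi(q)-(z^k)^TGq+(a^k-a^{k-1})^Te(q).\end{aligned}$$

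Define

$$\begin{aligned}\Pi_k&\equiv A_k(z^k)+C_k(q^k)-(a^k)^Te^k+(a^{k-1})^T\Delta e^k+(z^k)^TG\Delta q^k,\\ \xi_k(z)&\equiv(z-z^k)^TG\Delta q^k+(a(z)-a^{k-1})^T\Delta e^k.\end{aligned}$$

Evaluate the two differences at $z^k$ and $q^k$, and apply Lemma 9 with index $k-1$. Collecting terms yields

$$\Pi_k-\Pi_{k-1}\ge\phi(z^k)+\chi(q^k)+V_k+\alpha H_k+\xi_{k-1}(z^k)-\frac2{K+1}. \tag{18}$$

Each $a_t$ is 1-Lipschitz. Hence (17) and Lemma 10, applied to the points $z^{k-1},z^k,z$, give

$$|\xi_k(z)|\le V_k+\frac\alpha2\big(H_k+H(z,z^k)\big). \tag{19}$$

We have $\xi_0=0$ and $\Pi_0=C_0(q^0)\ge0$. Summing (18), and using (19) for $k<K$, we obtain

$$\sum_{k=1}^K\big(\phi(z^k)+\chi(q^k)\big)\le\Pi_K-V_K-\frac\alpha2H_K+\frac{2K}{K+1}. \tag{20}$$

Now fix $(z,q)$ satisfying (11). Let $H'=H(z,z^K)$ and $V'=V(z^K;q,q^K)$. By (13) and (14),

$$\begin{aligned}A_K(z)&=K\phi(z)+Kz^TG\bar q-z^TG\Delta q^K+a(z)^Te^{K-1}+\alpha h(z),\\ C_K(q)&=K\chi(q)-K\bar z^TGq+(a^K)^Te(q)+\mathcal B(q).\end{aligned}$$

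Lemma 9 with index $K$ then gives

$$\begin{aligned}\Pi_K\le{}&K\big(\phi(z)+\chi(q)+z^TG\bar q-\bar z^TGq\big)+a(z)^Te(q)+\mathcal B(q)+\alpha h(z)\\&-\xi_K(z)+(a(z)-a^K)^T(e^K-e(q))-V'-\alpha H'+\frac2{K+1}.\end{aligned}$$

By (19), $-\xi_K(z)\le V_K+\frac\alpha2(H_K+H')$. By (17) and Lemma 10, applied to the points $z^K,z^K,z$,

$$(a(z)-a^K)^T(e^K-e(q))\le V'+\frac\alpha2H'.$$

Substitute these bounds in (20), and apply Jensen's inequality to its left side. All $V$ and $H$ terms cancel, leaving

$$K\big(S(\bar z,q)-S(z,\bar q)\big)\le a(z)^Te(q)+\mathcal B(q)+\alpha h(z)+2. \tag{21}$$

It remains to bound the three terms on the right. From (11) and (12), $e_t(q)\le6+4\theta_t|z_t|$. Hence

$$a(z)^Te(q)\le\sum_t\Big(|z_t|+\frac1{n\theta_t}\Big)(6+4\theta_t|z_t|)\le20.$$

If $\theta_t|z_t|\le1$, then $e_t(q)\le10$ and $B(e_t(q))\le50\cdot2^{1-\kappa}\le50/n$. Otherwise $e_t(q)\le10\theta_t|z_t|$, and $B(e_t(q))/\theta_t\le50\theta_tz_t^2$. Thus $\mathcal B(q)\le100$.

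Lastly,

$$h_t(z_t)\le\tfrac12\theta_tz_t^2+|z_t|\log(1+n\theta_t|z_t|)\le\tfrac32\theta_tz_t^2+|z_t|\log n,$$

so $h(z)\le\kappa$. The right side of (21) is at most $122+3000\kappa^2\le4000\kappa^2$. Condition (9) follows from (10) and the choice of $K$. ∎

### 6.4 Proof of Theorem 5

Write $C=C_k$ and $C^*=\min_\Omega C$. The convexity of $B$ gives

$$C(q')-C(q)\ge\sum_i\big(\bar C_i(q_i')-\bar C_i(q_i)\big)\quad\text{for all }q'\in\Omega.$$

Therefore

$$C(q)-C^*\le\sum_i\big(\bar C_i(q_i)-\bar C_i(\hat q_i)\big), \tag{22}$$

and the stopping test ensures the required accuracy.

*Every step decreases $C$.* The function $\lambda(s)$ is increasing, and $\lambda(s)/s^\kappa$ is non-increasing. Hence $|\lambda(s')-\lambda(s)|\le2\kappa\lambda(s)|s'-s|/s$ whenever $|s'-s|\le s/\kappa$. In this range, integration gives

$$B(s')\le B(s)+\lambda(s)(s'-s)+\kappa\lambda(s)\frac{(s'-s)^2}s. \tag{23}$$

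Both kinds of step have the form $q\leftarrow q+\nu\delta$, where $|\delta_i|\le q_i$ and $q_i+\delta_i$ lies between $q_i$ and $\hat q_i$. In particular, the new point is in $\Omega$. On the segment from $q_i$ to $q_i+\delta_i$, the function $\bar C_i$ is smallest at $q_i+\delta_i$ and is strongly convex with modulus $\gamma_i/(2\kappa q_i)$. Thus

$$\Gamma\equiv\sum_i\big(\bar C_i(q_i)-\bar C_i(q_i+\delta_i)\big)\ge\frac1{4\kappa}\sum_i\frac{\gamma_i\delta_i^2}{q_i}. \tag{24}$$

By (12),

$$|e_t(q+\nu\delta)-e_t(q)|\le2\nu(G|\delta|)_t\le e_t(q)/\kappa.$$

By the Cauchy–Schwarz inequality, the square of this change is at most $4\nu^2e_t(q)\sum_iG_{ti}\delta_i^2/q_i$. Using (23), the convexity of $\bar C_i$, and (24), we get

$$C(q+\nu\delta)-C(q)\le-\nu\Gamma+4\kappa\nu^2\sum_i\frac{\gamma_i\delta_i^2}{q_i}\le-\nu\Gamma+16\kappa^2\nu^2\Gamma=-\frac\nu2\Gamma. \tag{25}$$

*Runs of growth steps are short.* A growth step does not decrease any $q_i$. Since $G\ge0$, it does not decrease any $\gamma_i$. Because $\ell$ is increasing, the unique minimizer of $\omega_i+\gamma_i\ell$ is non-increasing in $\gamma_i$. Hence $I$ can only shrink during consecutive growth steps.

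An index updated in the last step of a run has therefore been multiplied by $1+\nu$ in every step of that run. As $q$ stays in $\Omega$, the length of the run is at most $\log(U^{10})/\log(1+\nu)=O(\kappa^3)$.

*There are few full steps.* In a full step, $\Gamma$ equals the right side of (22). By (25), the step multiplies $C(q)-C^*$ by at most $1-\nu/2$. Moreover, the stopping test has just failed, so (25) implies $C(q)-C^*>\nu/(2K+2)$ before the step. If $M$ is the initial value of $C(q)-C^*$, the number of full steps is thus

$$O\big(\nu^{-1}\log(2+KM/\nu)\big).$$

We check that $K$ and $M$ are at most $U^{O(1)}$.

- We have $K=O(\kappa^4/\epsilon)$, $\bar R\ge U^{-4}$ and $G_{ti}\le U^2$.
- Theorem 3, applied to the stages already completed, and Lemma 8 give $d(w,0)\le3U^2$. So $|\chi|\le U^{O(1)}$ on $\Omega$.
- The one-sided partial derivatives of $r$ at $w$ are at most $2\mu_t(w)$ in absolute value, so those of $\phi$ at $0$ are at most $3$. Each $A_j$ with $j\le K$ therefore has a subgradient of size $U^{O(1)}$ at $0$. It is also 1-strongly convex, so $\|z^j\|\le U^{O(1)}$.

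All terms of (14) are consequently bounded by $U^{O(1)}$ on $\Omega$. There are $O(\kappa^3)$ full steps, and hence $O(\kappa^6)$ steps in total. Each step is one iteration. ∎

### 6.5 Proof of Theorem 2

There are $J=O(\kappa)$ stages. Each makes $K=O(\kappa^4/\epsilon)$ calls of Algorithm 3. By Theorem 5, the total number of iterations is $O(\kappa^{11}/\epsilon)$.

By Theorems 3 and 4, the output $w$ satisfies $d(u,w)\le U^{-4}$ for some $(\epsilon/2)$-critical $u$. Hence $\|u-w\|_1\le U^{-3}$, and

$$|(F^T(w-u))_i|\le U^{-2}\le\epsilon/3,\qquad\tau_t|w_t-u_t|\le U^{-2}\le\epsilon b_t.$$

It follows that $|p(w)-p(u)|\le(\epsilon/2)p(u)$ and $\mu(u)\le\frac32\mu(w)$. Lemma 8(c) now gives

$$|\nabla_t\Phi(w)|\le2\epsilon\mu_t(u)+\frac\epsilon2(Fp(u))_t+\epsilon b_t\le4\epsilon\mu_t(u)\le6\epsilon\mu_t(w).$$

By convexity and Lemma 8(a),

$$\Phi(w)-\Phi(u)\le\nabla\Phi(w)^T(w-u)\le42\epsilon\,d(u,w)\le\epsilon.$$

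Combining this with $\Phi(u)\le\Phi(v)+2\epsilon d(v,0)$ proves (5). ∎

### 6.6 Proof of Theorem 1

In (4), use one column for each pair $(x,y)$, with $c_{(x,y)}=\log\tilde P(x)$. There are two kinds of rows.

- The row of feature $t$ has entries $f_t(x,y)$, with $g_t=\tilde P(f_t)$, $\tau_t=1/\sigma^2$, and the given scale $b_t$.
- The row of context $x$ is the indicator of the pairs $(x,\cdot)$, with $g_x=b_x=\tilde P(x)$ and $\tau_x=0$.

Denote the weights of the context rows by $v_x$. Then

$$\Phi(w,v)=\sum_x\tilde P(x)\big(e^{v_x}T_w(x)-v_x\big)-\sum_tw_t\tilde P(f_t)+\frac{\|w\|^2}{2\sigma^2}\ge1+L(w),$$

with equality at $v_x=-\log T_w(x)$. Since $L\ge0$ and $\Phi(0,0)=Y$, Theorem 2 applies with accuracy $\epsilon'=\epsilon/20$ and the same $U$. Let $(w,v)$ be its output, and write $p=p(w,v)$.

The context rows of (5) give $|e^{v_x}T_w(x)-1|\le6\epsilon'$. So $p_{(x,y)}$ equals $\tilde P(x)P_w(y|x)$ times a factor in $[1-6\epsilon',1+6\epsilon']$. The feature rows give $(Fp)_t\le(1+6\epsilon')\mu_t$, where $\mu_t=b_t+|w_t|/\sigma^2$. Because features are non-negative,

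$$|\nabla_tL(w)|\le6\epsilon'\mu_t+|P_w(f_t)-(Fp)_t|\le6\epsilon'\Big(1+\frac{1+6\epsilon'}{1-6\epsilon'}\Big)\mu_t\le\epsilon\mu_t.$$

This is (2).

For (3), compare with the point whose feature weights are $u$ and whose context weights are $-\log T_u(x)$. For every $y$,

$$|\log T_u(x)|\le\sum_t|u_t|f_t(x,y)-\log P_u(y|x).$$

Averaging under $\tilde P$ shows that the sum in (5) is at most $2\sum_tb_t|u_t|+L(u)$. Therefore

$$L(w)\le L(u)+\epsilon'\Big(1+2L(u)+4\sum_tb_t|u_t|\Big),$$

which implies (3). ∎

### 6.7 Proof of Theorem 6

We construct a family of data sets used for both lower bounds. The labels are $\pm1$, and all features vanish on the label $-1$. There are $n_0\ge2$ *ring features*, numbered $1,\dots,n_0$ cyclically, and $W$ *anchor features*.

| Context | Features equal to 1 on label $+1$ | Samples with $+1$ | Samples with $-1$ |
|---|---|---|---|
| Ring context $j=1,\dots,n_0$ | $j$ and $j+1$ | 4 | 4 |
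| One context for each anchor | that anchor | 1 | 7 |
| Special context $x_0$ | feature 1 and all anchors | 1 | 1 |

Let $\varsigma(s)=1/(1+e^{-s})$, and put

$$s_j=w_j+w_{j+1},\qquad\delta_j=\varsigma(s_j)-\tfrac12,\qquad\pi=1-2P_w(+1|x_0)\in(-1,1).$$

Direct calculation gives

$$\big(N\nabla_tL,\ Nb_t\big)=\begin{cases}\big(8(\delta_{t-1}+\delta_t),\ 8\big)&t=2,\dots,n_0,\\ \big(8(\delta_{n_0}+\delta_1)-\pi,\ 9\big)&t=1,\\ \big(8\varsigma(w_t)-1-\pi,\ 2\big)&t\text{ an anchor}.\end{cases} \tag{26}$$

We will use the fact that $|\delta_j|\le1/16$ implies $|s_j|\le1$.

**Lemma 11** *If $w$ is $1/36$-fitted and $|\delta_{n_0}+\delta_1|\le1/32$, then $w_1\ge W/2-2$.*

**Proof.** For an anchor, (26) gives $8\varsigma(w_t)\le3$, so $w_t\le\log(3/5)<-1/2$. For feature 1, it gives $\pi\le8/32+9/36=1/2$. Hence $P_w(+1|x_0)\ge1/4$. The sum of $w_1$ and all anchor weights is therefore at least $-\log3>-2$. ∎

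For Theorem 6, take $n_0=2$. Then $N=8W+18$ and $\#\mathrm{nz}=2W+5$. Write $s=s_1=s_2$ and $\delta=\delta_1=\delta_2$. At a $1/36$-fitted point, feature 2 gives $2|\delta|\le1/36$. Hence $|s|\le1$, and Lemma 11 yields

$$w_2\le3-W/2.$$

We show that one update decreases $w_2$ by at most 2.

*GIS, IIS and SCGIS.* The update $z$ of $w_2$ solves $16\varsigma(s)e^{zf}=8$, where $f$ is $W+1$, $2$ and $1$, respectively. Thus $z\ge-\log2$.

*Exact CD.* An update of $w_2$ makes $\delta=0$, and an update of $w_1$ makes $16\delta=\pi$. Other updates do not change $s$. So $|s|\le1$ throughout, and $w_2$ changes by at most 2 at a time.

*Newton CD.* We have $\delta/\varsigma'(s)=\sinh s$. The special context can only increase the second derivative, and backtracking can only shorten the step. After an update of $w_1$ or $w_2$, the new $s$ is therefore a convex combination of $s$ and

$$s-\sinh s+\frac{\pi'}{16\varsigma'(s)},$$

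where $\pi'=\pi$ for $w_1$ and $\pi'=0$ for $w_2$. If $|s|\le1$, this number has absolute value at most $0.18+0.32$. Again $|s|\le1$ throughout, and $w_2$ changes by at most 2 at a time.

Each method thus needs at least $(W-6)/4\ge N/32-3$ iterations. ∎

### 6.8 Proof of Theorem 7

Let $k=\lfloor1/(64\epsilon)\rfloor-2\ge0$. Use the data of Section 6.7 with $n_0=2k+4$ and $W=2k+10$.

Measure distance from feature 1 along the ring. After $j$ rounds, the following two statements hold.

- All ring features at distance greater than $j$ have the same state.
- All ring contexts whose two features are at distance at least $j$ have the same state.

For $j=0$, they follow from the empirical counts. Suppose they hold for $j$. In the next round, contexts whose features are both at distance greater than $j$ receive identical inputs. Features at distance greater than $j+1$ occur only in such contexts, so they also receive identical inputs. This proves the statements for $j+1$.

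Suppose that the output after at most $k$ rounds is $\epsilon$-fitted. Features $k+2$, $k+3$ and $k+4$ have equal weights, so $\delta_{k+2}=\delta_{k+3}$. By (26),

$$|\delta_{t-1}+\delta_t|\le\epsilon\quad\text{for }t=2,\dots,n_0.$$

Taking $t=k+3$ gives $|\delta_{k+2}|=|\delta_{k+3}|\le\epsilon/2$. Moving along the ring in both directions, we obtain

$$|\delta_j|\le(k+2)\epsilon\le1/64\quad\text{for all }j.$$

Hence $|s_j|\le1$ for all $j$. Since $s_{k+2}=2w_{k+2}$,

$$|w_1|\le|w_{k+2}|+\sum_{j=1}^{k+1}|s_j|\le k+\tfrac32.$$

However, Lemma 11 gives $w_1\ge W/2-2=k+3$, a contradiction. At least $k+1\ge1/(64\epsilon)-2$ rounds are therefore needed. ∎
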